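# Universal Computation by Reinforcement Learning in a Rescaled Zero Sum Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rescaled zero sum game differs from a zero sum game only by changes of unit and by payments that a player's own action does not affect. We show that in specially constructed games of this class the Erev-Roth model of reinforcement learning can run any computer program. Each of our games has a unique Nash equilibrium, which is strict. From suitable initial propensities, and with probability as close to one as desired, play reproduces the run of a given two-counter machine. It converges to the equilibrium if the machine halts, and otherwise the probabilities of the equilibrium actions tend to zero. Consequently there is a fixed game with integer payoffs in which, from any positive rational initial propensities, the probability of learning the equilibrium is an uncomputable number. The simulation uses exactly chosen payoffs, but the equilibrium actions already die out with positive probability in a 5×5 rescaled zero sum game and in all games near it.

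*JEL classification:* C72, C73, D83.

*Keywords:* reinforcement learning, rescaled zero sum games, boundary cycles, undecidability.

## 1 Introduction

Partnership games and zero sum games are the two classes in which learning is best understood. For most learning rules each class can be enlarged at no cost by rescaling, that is, by changing a player's unit of payoff and adding a payment that depends only on her opponent's action. Best replies are unaffected. So beliefs under fictitious play converge to the set of equilibria in every rescaled zero sum game (Robinson, 1951), and perturbed best response dynamics are globally stable there (Hofbauer and Hopkins, 2005).

For the reinforcement model of Erev and Roth (1998), only half of this picture has been confirmed. Hopkins and Posch (2005) rule out convergence to boundary rest points that are not Nash equilibria, and deduce convergence to a pure equilibrium in generic rescaled partnership games. Beggs (2005) proves convergence in constant sum games with a unique equilibrium, provided that it is pure or the game is 2×2. But Hopkins and Posch close by observing that there is no easy passage from constant sum to rescaled zero sum games, because rescaling alters the speeds at which the players learn.

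We show that, once large games are admitted, this obstacle is as serious as it could be. We take the most favourable case, that of a unique equilibrium which is strict. Here the standard replicator dynamics converge from every interior point, and Beggs's theorem gives almost sure convergence in the constant sum version of the game. Yet after a rescaling the two learners can form a universal computer. For any two-counter machine we construct a game in which, from suitable propensities and with high probability, play carries out the machine's instructions one at a time (Theorem 1). The equilibrium is learnt if the machine halts. Otherwise the equilibrium actions die out.

The consequences are not confined to prepared initial conditions. There is a single game in which the probability of attaining the equilibrium is uncomputable for all positive rational initial propensities, equal ones included (Theorem 2). No general theory of reinforcement learning in rescaled zero sum games can therefore supply a method of calculating that probability.

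The closest earlier work concerns deterministic dynamics in general games. Viossat (2007) shows that the replicator dynamics can eliminate every action used in equilibrium, and Andrade, Frongillo and Piliouras (2023) show that they are Turing complete. Neither result applies to our games, where the replicator dynamics simply converge. For reinforcement learning, Laslier, Topol and Walliser (2001) show that strict equilibria are reached with positive probability.

Several ingredients of the proof have precedents. Describing motion near the boundary by piecewise linear paths goes back to Gaunersdorfer and Hofbauer (1995); see also Hofbauer, Sorin and Viossat (2009) and Biggar and Papadimitriou (2026). Machines are coded in piecewise linear systems by Moore (1990), Asarin, Maler and Pnueli (1995) and Siegelmann and Sontag (1995), and in stochastic reaction networks by Soloveichik et al. (2008). We also borrow two devices from reversible computation: the history record of Bennett (1973), and Fredkin's second order recursion (see Toffoli and Margolus, 1987). What is new is a mechanism by which strategically irrelevant payments make two stochastic learners evaluate a prescribed piecewise linear map, with bounded error, at an ever larger scale.

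Our computing games are large, and we do not address the 2×2 case. Section 2 introduces the model and explains the mechanism in a small example. Section 3 proves the main result, and Section 4 applies it to the probability of convergence.

## 2 The Problem with Rescaling

Two players have finite sets of actions, which we regard as disjoint. The owner of action $e$ receives $U(e,f)$ when her opponent plays $f$, where $0<M_0\le U\le M_1$. In period $n$ each action has a propensity $q_n(e)>0$. Player $i$, whose propensities sum to $Q^i_n$, chooses $e$ with probability
$$x_n(e)=q_n(e)/Q^i_n .$$
The two choices are independent given the past. If they are $e$ and $f$, then $U(e,f)$ is added to the propensity of $e$, and $U(f,e)$ to that of $f$. Nothing else changes. Note that every finite history of play has positive probability.

**Definition 1** *A game is rescaled zero sum if, after multiplying each player's payoffs by a positive constant,*
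$$U(e,f)=K(e,f)+c(f)\quad\text{with}\quad K(e,f)=-K(f,e).$$

Our examples have this form without the multiplication. We call $c$ the side payment.

To see what side payments do, define the *weight* of an action $f$ of player $i$'s opponent, and the *score* of an action $e$ of player $i$, by
$$W_n(f)=\sum_{l<n}\frac{x_l(f)}{Q^i_l},\qquad \theta_n(e)=\theta_0(e)+\sum_f K(e,f)W_n(f).\tag{1}$$
Lemma 1 will show that, for appropriate $\theta_0$, the probability $x_n(e)$ is proportional to $\exp\theta_n(e)$ up to a bounded factor. When scores are far apart, each player thus uses her highest scoring action almost exclusively.

Side payments enter (1) only through the denominators. During a long spell at a profile $(f,H)$, each player's total propensity is roughly $n$ times her payoff. So $f$ acquires
$$\ell(f,H)=\frac{U(f,H)}{U(H,f)}\tag{2}$$
units of weight for each unit acquired by $H$. We call this ratio the *gain* of $f$ against $H$. Side payments let us adjust gains while leaving all incentives unchanged.

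Consider the following example. Each player has an action $*$. The other actions are pairs $(j,m)$, with $j$ taken modulo 4, and they belong to player 1 if $j$ is odd and to player 2 if $j$ is even. We call $(j,0)$ a *hold* action and $(j,1)$ a *sweep* action. The table shows $40K$ for player 1.

$$
\begin{array}{c|rrrrr}
 &(0,0)&(0,1)&(2,0)&(2,1)&*\\\hline
(1,0)&40&-20&-40&20&-1\\
(1,1)&-20&15&20&-15&-1\\
(3,0)&-40&20&40&-20&-1\\
(3,1)&20&-15&-20&15&-1\\
*&1&1&1&1&0
\end{array}\tag{3}
$$

Since $*$ beats every other action, $(*,*)$ is strict and is the only equilibrium. Under the standard replicator dynamics the sum of the two players' values of $\log x(*)$ increases strictly away from $(*,*)$, so all interior orbits converge to it. Now let the side payment be a large number $\bar c$ when the opponent uses a hold action, and 2 otherwise.

**Proposition 1** *Let $\bar c$ be sufficiently large. In this game, and in every game sufficiently close to it, there is from all positive initial propensities a positive probability that $x_n(*)\to0$ for both players. This probability is arbitrarily close to one for suitable initial propensities.*

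The proof is in the next section, but the idea is simple. While one player holds at $(k-1,0)$, the other moves from $(k+2,0)$ to her best reply $(k,0)$, passing through $(k,1)$ on the way. This sweep action has a very large gain, and the holder's current action is the best reply to it. The holder's scores therefore become very large. Then the roles are exchanged, and the same thing happens on a greater scale.

To compute, we split the sweep action into many nearly identical variants. Small differences among the mover's scores decide how long each variant is used. These durations, multiplied by gains of our choosing, in turn create small differences among the holder's scores.

## 3 The Main Result

A *two-counter machine* has finitely many states, among them a starting state and a different halting state, and two counters holding nonnegative integers. Each non-halting state carries one of two kinds of instruction. The first adds one to a specified counter and goes to a specified state. The second tests a specified counter, going to one state if it is zero, and otherwise subtracting one and going to another. On input $\nu$ the counters start at $(\nu,0)$. These machines can simulate all Turing machines (Minsky, 1967, Chapter 14).

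**Theorem 1** *For every two-counter machine there is a rescaled zero sum game with positive integer payoffs and the following properties. Its only Nash equilibrium is a strict equilibrium $(*,*)$. Certain actions, called markers, are labelled by states of the machine. Given positive rational initial propensities, an input $\nu$ and a rational $\varepsilon\in(0,1)$, one can compute a finite history of play after which, with conditional probability at least $1-\varepsilon$, all of the following hold.*

*A) Play passes through consecutive stages $k=1,2,\dots$, one for each step of the machine. At some time in stage $k$, a marker of the state reached after $k$ steps has choice probability above $1-\varepsilon$. Every marker of any other state has choice probability below $\varepsilon$ throughout that stage.*

*B) If the machine halts on input $\nu$, then $x_n(*)\to1$ for both players.*

*C) If it does not halt, then $x_n(*)\to0$ for both players.*

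One may equally take the propensities at the end of the history as the initial ones.

Lemmas 1 and 2 below reduce the learning process to piecewise linear motion with bounded error, and Lemma 3 analyses one stage. These three lemmas use only that $U(e,f)=K(e,f)+c(f)$, and not that $K$ is zero sum. Lemma 4 turns the machine into a recursion, and Lemma 5 implements that recursion by sweep actions.

Constants implied by $O(\cdot)$ and $\asymp$ depend only on the game. We write $\theta^{\max}$ for the highest score of the player concerned. The *lead* of an action is its score minus the highest score among its owner's other actions.

**Lemma 1** *a) There is an integer $C_0$ such that, if $0<\varepsilon\le 1$ and all initial propensities are at least $C_0/\varepsilon$, then with probability at least $1-\varepsilon$*
$$\Big|\log\frac{q_n(e)}{q_0(e)}-\sum_fU(e,f)W_n(f)\Big|\le1\quad\text{for all }n,e.\tag{4}$$
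*b) Given any positive initial propensities, any scores $\theta_0$ and any such $\varepsilon$, there is a finite history with the following property. If periods are counted afresh from its end, then the hypothesis of a) holds, and (4) implies*
$$x_n(e)\asymp\exp\big(\theta_n(e)-\theta_n^{\max}\big),\qquad Q^1_n\asymp Q^2_n\quad\text{for all }n,e.\tag{5}$$
*For rational data this history can be computed.*

**Proof:** a) Fix $e$ and let $\zeta_n=(q_{n+1}(e)-q_n(e))/q_n(e)$. Its conditional expectation is $\sum_fU(e,f)(W_{n+1}(f)-W_n(f))$. It vanishes unless $e$ is chosen, so on every path
$$\sum_n\zeta_n^2\le\sum_{j\ge0}\frac{M_1^2}{(q_0(e)+jM_0)^2}=O(1/q_0(e)).$$
By Doob's inequality, the martingale obtained by summing the centred $\zeta_n$ ever exceeds $1/2$ in absolute value with probability $O(1/q_0(e))$. Also $|\log(1+\zeta_n)-\zeta_n|\le\zeta_n^2/2$. Take $C_0$ large and sum over actions.

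b) Choose $N$ so large that each $N_e=N\exp(\theta_0(e)-\theta_0^{\max})$ exceeds 1, the given propensity of $e$, and $C_0/(\varepsilon M_0)$. Let each action $e$ be used between $N_e$ and $3N_e$ times. Equalise the lengths of the two players' lists by repeating a top scoring action in the shorter one. At the end of this history $q_0(e)\asymp N_e$, so $Q^i_n\asymp N+n$ for both players. Subtracting (4) for two actions of one player cancels the side payments and gives (5). ∎

Until Section 4 we start from such a history and work on the event (4). The argument is then deterministic.

Fix a period $n_0$ and an action $H$. Call its owner the *holder* and her opponent the *mover*, and suppose that the numbers $K(f,H)$ are distinct for different actions $f$ of the mover. We define an *ideal path*, with parameter $s\ge0$, as follows. The ideal score of $f$ is the line $\theta_{n_0}(f)+sK(f,H)$. Let $\tau_f(s)$ be the length of the part of $[0,s]$ on which this line is the highest. The ideal weight of $f$ is $\ell(f,H)\tau_f(s)$, that of $H$ is $s$, and those of the holder's other actions are zero. The holder's ideal scores are
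$$\theta_{n_0}(e)+\sum_fK(e,f)\,\ell(f,H)\,\tau_f(s).$$
Finally let $s_n=\sum_{n_0\le l<n}1/Q_l$, where $Q_l$ is the mover's total propensity. This sequence tends to infinity in steps of at most one.

**Lemma 2** *There is a constant $C_1$ with the following property. Let $0<t\le\infty$, and suppose that the ideal lead of $H$ is at least $C_1+2\log(2+s)$ for all $s\le t$. Then, whenever $n\ge n_0$ and $s_n\le t$, all weights acquired since $n_0$, and hence all scores, are within $O(1)$ of their ideal values at $s_n$.*

**Proof:** We prove the conclusion by induction on $n$, together with
$$1-x_n(H)\le(2+s_n)^{-2}.\tag{6}$$
None of the implied constants will depend on $C_1$.

Suppose that (6) holds in the periods $n_0\le l<n$. The holder's actions other than $H$ have then acquired total weight at most $\int_0^\infty(1+s)^{-2}ds=1$. So up to period $n$ the mover's scores are within $O(1)$ of their lines.

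Divide these periods into blocks according to which line is highest at $s_l$. Each action $f$ has at most one block, say $n'\le l<n''$, and $s_{n''}-s_{n'}=\tau_f(s_n)+O(1)$. If $f$ has no block, then $\tau_f(s_n)\le1$.

Within the block of $f$, the gap between its line and that of any other $f'$ is a nonnegative affine function of $s_l$ with nonzero slope. By (5), $x_l(f')$ is exponentially small in this gap. The steps of $s_l$ that begin in any unit interval sum to at most 2, and $Q^1_l\asymp Q^2_l$. Summing a geometric series, we find that $f'$ acquires weight $O(1)$ during the block.

Throughout the block, $x_l(f)$ and $x_l(H)$ are bounded away from zero, so $q_l(f)\asymp q_l(H)$. This remains true at $l=n''$, since one period changes a propensity by a bounded factor. The logarithms of these two propensities therefore grow equally over the block, up to $O(1)$. By (4),
$$U(f,H)(s_{n''}-s_{n'})=U(H,f)\big(W_{n''}(f)-W_{n'}(f)\big)+O(1).$$
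Summing over blocks proves the conclusion at $n$. Now (5) gives $1-x_n(H)\le O(1)\exp(-C_1)(2+s_n)^{-2}$, which implies (6) if $C_1$ is large. ∎

It is essential that the error does not grow with the length of the path. We apply the lemma to games that resemble (3). Put $\eta=10^{-4}$.

**Definition 2** *In a clock game the actions are $*$, the hold actions $(j,0)$, and sweep actions $(j,m)$ for $1\le m\le M$. Each entry of $K$ is within $\eta$ of its value in the game (3), with every $(j,m)$, $m\ge1$, treated as $(j,1)$. As an exception, some sweep actions may be designated exits. For an exit $f$, the entries $K(*,f)$ and $-K(f,*)$ are within $\eta$ of $3/8$ instead of $1/40$. Against each hold action, the opponent's actions have distinct payoffs.*

In stage $k$ we take $H=(k-1,0)$. The scores are *ready for stage $k$ at scale $T$* if two conditions hold. First, the holder's scores are at most $T/200$ in absolute value, and $H$ leads by at least $\sqrt T$. Second, the mover's scores are within $T/200$ of $T$ times the following values at $\sigma=0$, where $m\ge1$:

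$$
\begin{array}{ccccc}
(k+2,0)&(k,m)&(k,0)&(k+2,m)&*\\\hline
4-\sigma&3-\sigma/2&\sigma-4&\sigma/2-3&1/5+\sigma/40
\end{array}\tag{7}
$$

They are *ready to exit* if the same is true with 3 in place of $1/5$.

Suppose that the scores are ready for stage $k$ at period $n_0$. The stage ends at the last period with $s_n\le5T$. For $0\le\sigma\le5$, the mover's ideal scores at $s=\sigma T$ are within $T/100$ of $T$ times (7). Hence the highest line belongs first to $(k+2,0)$, then to sweep actions $(k,m)$, and finally to $(k,0)$. The two changes occur near $\sigma=2$ and $\sigma=14/3$. In particular,
$$\text{a sweep action }(k,m)\text{ is highest whenever }2.1\le\sigma\le4.6.\tag{8}$$

**Lemma 3** *In a clock game, let the scores be ready for stage $k$ at a sufficiently large scale $T$, and let $T'\ge T/\eta$. Suppose that at $s=5T$ one sweep action $f$ has ideal weight within $8\eta T'$ of $8T'$, and that the mover's other actions have total ideal weight at most $\eta T'$. Then Lemma 2 applies with $t=5T$, and $x_n(*)\le\exp(-\sqrt T/2)$ for both players throughout the stage. At its end the scores are ready for stage $k+1$ at scale $T'$, or, if $f$ is an exit, ready to exit in that stage at that scale.*

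**Proof:** Against $(k+2,0)$ and against each sweep action $(k,m)$, the action $H$ earns at least $1/10$ more than any alternative. So its ideal lead increases until $(k,0)$ takes over, by which time it exceeds $T'/2$. Afterwards it falls by at most $3\eta T'$. The lead is thus always at least $\sqrt T$, and Lemma 2 applies for large $T$. By (7) the mover's $*$ trails by at least $T/4$. The bound on $x_n(*)$ now follows from (5).

At the end of the stage the mover's scores are at most $2T\le T'/200$ in absolute value, and $(k,0)$ leads by at least $T/3$. This exceeds $\sqrt{T'}$ for large $T$, because $T'=O(T)$.

The holder's final scores differ from $8T'$ times the nominal value of $K(\cdot,f)$ in Definition 2 by at most $20\eta T'<T'/200$. Indeed, the errors in the weight of $f$ and in $K(\cdot,f)$ contribute at most $16\eta T'$, the other actions at most $2\eta T'$, and her previous scores and the error in Lemma 2 at most $\eta T'$ each. Eight times those nominal values are exactly the entries of (7) at $\sigma=0$, with $k+1$ for $k$. The entry for $*$ is 3 if $f$ is an exit. ∎

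**Proof of Proposition 1:** Take $\bar c$ so large that each hold action has gain below 2 against any hold action, and each sweep action has gain above $40/\eta$. These inequalities, and Definition 2 with $M=1$, persist in nearby games.

Use Lemma 1 to reach scores that are ready at a large scale $T$. Let $8T'$ be the ideal weight of the sweep action $(k,1)$. By (8), $T'\ge10T/\eta$, whereas the mover's other actions have total ideal weight at most $10T$. So Lemma 3 applies, and it applies again at every later stage. The scales tend to infinity, and therefore $x_n(*)\to0$. ∎

We turn to the machine. A *transition* is an instruction together with, in the case of a test, its outcome. Number the transitions $a=1,\dots,D$. We code a configuration by a vector
$$z=(r_0,r_1,r_2,r_3,\pi)\in\mathbb Q^d .$$
Here $r_0=1$. For $i=1,2$, $r_i=2^{-v}$ when counter $i$ holds $v$. The vector $\pi=(\pi_\omega)$ is the indicator of the current state $\omega$. The coordinate $r_3\in[0,1]$, initially zero, records the past.

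Transition $a$ acts by an invertible rational matrix $N_a$. It exchanges the coordinates of $\pi$ belonging to the old and new states, multiplies the relevant $r_i$ by $1/2$, $1$ or $2$, and replaces $r_3$ by $(r_3+2ar_0)/(2D+1)$. Let $z_0,z_1,\dots$ be the codes of the run on input $\nu$, and write $z_j=N_{(j)}z_{j-1}$.

We use the maximum norm, and fix an integer $\lambda\ge11/\eta$ with $\lambda\ge2\|N_a^{-1}\|$ for all $a$.

**Lemma 4** *There are $\eta_0>0$ and a map*
$$S(y)=\sum_{b\in B}(b\cdot y)_+\,\phi_b,\qquad B\subset\mathbb Q^d\text{ finite},\quad\phi_b\in\mathbb Q^d,\tag{9}$$
*with the following property. Suppose that the machine makes at least $k\geq 1$ steps on input $\nu$. Let $E>0$ and $R\ge2^{\nu+1}E/\eta_0$. If $y_0=Rz_0$, $y_1=R\lambda z_1$ and*
$$|y_{j+1}+y_{j-1}-S(y_j)|\le E\quad(1\le j<k),\tag{10}$$
*then $|y_k-R\lambda^kz_k|\le2^{\nu+1}E\lambda^k$.*

**Proof:** Whether a given transition comes next is decided by the sign of a linear form. For an addition in state $\omega$ the form is $\pi_\omega-r_0/2$. For the zero and nonzero outcomes of a test of counter $i$ in state $\omega$, the forms are $(\pi_\omega-r_0)\pm(r_i-3r_0/4)$. The indicator that the last transition was $a$ is the indicator of $(2D+1)r_3-(2a-\frac12)r_0>0$ minus that of $(2D+1)r_3-(2a+\frac32)r_0>0$.

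All these forms have absolute value at least $1/4$ at every $z_j$, on every input. Multiply them by 12. There is then $\eta_0\in(0,1]$ such that each resulting form $\psi$ satisfies $|\psi(z)|\ge2\ge|z|$, and keeps its sign, whenever $|z-z_j|\le\eta_0$. For such $z$, and any coordinate $z^{(i)}$,
$$1_{\{\psi(z)>0\}}\,z^{(i)}=(\psi(z)+z^{(i)})_+-(\psi(z))_+ .$$
Hence there is a map of the form (9), independent of the input, such that
$$S(y)=\big(\lambda N_{(j+1)}+\lambda^{-1}N_{(j)}^{-1}\big)y\tag{11}$$
whenever $j\ge1$, the configuration $z_j$ is not halting, and a positive multiple of $y$ lies within $\eta_0$ of $z_j$.

Now argue by induction on $k$. The bounds for $j<k$ and the assumption on $R$ show that (11) applies to $y_1,\dots,y_{k-1}$. Put $\Delta_j=y_j-\lambda N_{(j)}y_{j-1}$, so that $\Delta_1=0$. By (10) and (11),
$$|\Delta_{j+1}-\lambda^{-1}N_{(j)}^{-1}\Delta_j|\le E,$$
and so $|\Delta_j|\le2E$ for $j\le k$. With $A_j=N_{(j)}\cdots N_{(1)}$ we have
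$$\lambda^{-k}y_k-Rz_k=A_k\sum_{j=1}^k\lambda^{-j}A_j^{-1}\Delta_j .$$
The sum has norm at most $2E$. It remains to see that $\|A_k\|\le2^\nu$. The matrix $A_k$ fixes $r_0$ and permutes the coordinates of $\pi$. It multiplies $r_1$ and $r_2$ by at most $2^\nu$, since counters never become negative. Its row for $r_3$ has nonnegative entries with sum at most one. ∎

The next lemma shows that any map (9) can be read off the upper envelope of a family of lines. Let $b_\omega$ be the vector for which $b_\omega\cdot z=\pi_\omega-r_0/2$.

**Lemma 5** *There are rational numbers $g_m$ and rational vectors $u_m$ $(1\le m\le M)$, with $g_1=0$ and $u_1=u_M=0$, a marker index $m(\omega)$ with $u_{m(\omega)}=0$ for each state, positive rationals $\ell_m$ for all other indices, and positive constants $\delta_0,C_2$, with the following property. Let $p>0$ and $|y|\le\delta_0p$, and consider the lines*
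$$L_m(h)=mh-g_mp+u_m\cdot y .$$
*For $1<m<M$ let $\tau_m$ be the length of the interval on which $L_m$ is highest. Then:*

*i) all corners of the upper envelope lie in $[-0.02p,\,0.52p]$;*

*ii) $\sum_{m:\,u_m\ne0}\ell_m\tau_mu_m=S(y)$;*

*iii) $L_{m(\omega)}$ is the average of its two neighbours plus $b_\omega\cdot y$, these neighbours are the highest of the remaining lines where they cross, and $\tau_{m(\omega)}=2(b_\omega\cdot y)_+$;*

*iv) $\ell_1=\ell_M=1$, and the sum of $\ell_m\tau_m$ over non-markers with $\ell_m\neq1$ is at most $C_2|y|$.*

**Proof:** The sequence $(u_m)$ consists of an initial 0 followed by blocks of the form
$$w,\quad w+b,\quad w,\quad 0,$$
for pairs $(b,w)$ to be listed shortly. Call the second index in each block *optional*, and all other indices *ordinary*. Set $\ell_m=1$ for ordinary $m$. Let $g_1=g_2=0$, and let $g_{m+1}-2g_m+g_{m-1}$ equal $1/(2M)$ for ordinary $m$ and 0 for optional $m$.

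If $y=0$, consecutive lines cross at $(g_{m+1}-g_m)p\in[0,p/2]$. Each interior ordinary line is highest on an interval of length $p/(2M)$, and each optional line touches the envelope only where its neighbours cross. For small $\delta_0$, therefore, i) holds, the ordinary lines still appear in order, and an optional line competes only with its two neighbours. It equals their average plus $b\cdot y$, so it is highest for a length $2(b\cdot y)_+$.

The first three lines of a block are together highest for a length $p/M+2w\cdot y$, as one sees by intersecting them with the adjacent lines, for which $u_m=0$. Write $\ell_{b,w}$ for the value of $\ell_m$ at the optional index. The block contributes
$$\big(p/M+2w\cdot y-2(b\cdot y)_+\big)w+2\ell_{b,w}(b\cdot y)_+(b+w)$$
to the sum in ii). We always include the blocks $(b,w)$ and $(b,-w)$ together. Their joint contribution is
$$4(w\cdot y)w+2(b\cdot y)_+\big[\ell_{b,w}(b+w)+\ell_{b,-w}(b-w)\big],\tag{12}$$
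from which $p$ has disappeared.

For each state include the blocks $(b_\omega,\pm b_\omega)$. The marker is the optional index of $(b_\omega,-b_\omega)$. It has $u_m=0$ and contributes nothing to ii). In the companion block set $\ell_{b_\omega,b_\omega}=1$.

Next enlarge $B$ to contain each $b_\omega$, the coordinate vectors and their negatives. Every rational linear map then has the form (9). Take a rational $\rho$ greater than the $1$-norm of every $b\in B$. For each $b\in B$ include the $2d$ further blocks $(b,w)$ in which $w$ is $\pm\rho$ times a coordinate vector.

Subtract from $S$ the contributions of the state blocks and the linear terms in (12) of the further blocks. What remains has the form (9), with coefficients $\phi'_b$, say. For ii) it suffices that
$$2\sum_w\ell_{b,w}(b+w)=\phi'_b\quad\text{for each }b\in B.$$
By the choice of $\rho$, the origin is interior to the convex hull of the vectors $b+w$. These equations therefore have strictly positive rational solutions. Parts iii) and iv) follow from the description of the optional lines. ∎

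**Proof of Theorem 1:** It is enough to find rational payoffs, since multiplying all payoffs and propensities by a common number does not change play.

*The game.* For a small rational $\kappa>0$ put $(\alpha_0,\beta_0,u_0)=(1,0,0)$ and
$$\alpha_m=-\tfrac12+\kappa m,\qquad\beta_m=1-\kappa g_m\qquad(1\le m\le M).$$
Define
$$K\big((j\pm1,m),(j,m')\big)=\pm\big(\alpha_m\alpha_{m'}+\tfrac18\beta_m\beta_{m'}+\kappa\,u_m\cdot u_{m'}\big).\tag{13}$$
The markers of state $\omega$ are the actions $(j,m(\omega))$, and the exits are the markers of the halting state. Put $K(*,*)=0$. For $f\ne*$ let the numbers $K(*,f)=-K(f,*)$ be distinct positive rationals satisfying Definition 2. For small $\kappa$ this is a zero sum clock game. As $*$ beats every other action, $(*,*)$ is strict and is the only equilibrium.

Choose a rational $\delta>0$ with $3\delta\le\delta_0$, $4C_2\delta\le1$ and $\kappa\delta\,d\,|u_m|\le\eta$ for all $m$. Give the markers $\ell_m=8\lambda/\delta$. The side payments are
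$$c(j,0)=\bar c,\qquad c(*)=2,\qquad c(j,m)=\alpha_m+\frac{\bar c+\alpha_m}{\ell_m}\quad(m\ge1).$$
Take the integer $\bar c\ge100$ so large that all payoffs are positive. Against $H=(k-1,0)$, the gain (2) of the sweep action $(k,m)$ is exactly $\ell_m$. The gain of $(k+2,0)$ lies in $[0.9,1]$, that of $(k,0)$ is below 2, and that of $*$ exceeds 41.

*The initial scores.* Let $T_k=\lambda^kT_0$ with $T_0=C_32^\nu/\varepsilon$, where $C_3$ is a sufficiently large integer depending only on the game. For $j$ modulo 4 define $\xi^j_n\in\mathbb R\times\mathbb R\times\mathbb R^d$ by
$$\xi^j_n=\xi^j_0+\sum_{m=0}^M\big(W_n(j-1,m)-W_n(j+1,m)\big)\,(\alpha_m,\beta_m/8,u_m),\tag{14}$$
$$\xi^0_0=-\xi^2_0=(T_0,T_0,\delta T_0z_0),\qquad\xi^1_0=-\xi^3_0=(-4T_1,T_1,\delta T_1z_1).$$
Then $\xi^{j+2}_n=-\xi^j_n$ for all $n$. Writing $\xi^j_n=(h,p,y)$, choose the initial scores so that
$$\theta_n(j,m)=\alpha_mh+\beta_mp+\kappa\,u_m\cdot y+K\big((j,m),*\big)W_n(*)\tag{15}$$
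holds at $n=0$. By (1) and (13) it then holds for all $n$. Give $*$ the initial score $T_1/5$ for player 1, and 0 for player 2. These scores are ready for stage 1 at scale $T_1$. Lemma 1 provides the required history.

*The induction.* Let $y_k$ be the last component of $\xi^k$ at the start of stage $k$, and let $y_0=\delta T_0z_0$. We claim that, if the machine makes at least $k$ steps, then Lemma 3 has applied in every stage before $k$, the scores are ready for stage $k$ at scale $T_k$, and (10) holds for $j<k$. Here $E$ is a constant depending only on the game, identified below. The claim is true for $k=1$.

Assume it for $k$. Lemma 4, with $R=\delta T_0$ and $C_3$ large, gives
$$|y_k-\delta T_kz_k|\le\eta\,\delta T_k/4.\tag{16}$$
By Lemma 3 each action $*$ has so far acquired weight at most $\sum_jO(T_j)\exp(-\sqrt{T_j}/2)\le1$. So the last term in (15) is $O(1)$.

Write $\xi^k=(h,p,y_k)$ at the start of the stage. Readiness, applied to the actions $(k,0)$ and $(k,1)$, shows that $h$ and $p$ are within $T_k/100$ of $-4T_k$ and $T_k$. In particular $|y_k|\le\delta_0p$. The ideal score of the sweep action $(k,m)$ is
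$$-\tfrac12(h+s)+p+\kappa L_m(h+s)+O(1),\tag{17}$$
where $L_m$ is formed with $p$ and $y_k$, and the error does not depend on $s$. By (8) and Lemma 5 i), all corners of the envelope of the $L_m$ occur while sweep actions are highest. Since the slopes are distinct, changing the intercepts by $O(1)$ changes each duration by $O(1)$. So for $1<m<M$ the ideal weight of $(k,m)$ is $\ell_m\tau_m+O(1)$.

By (16) and Lemma 5 iii), the marker of the current state has $\tau_m$ within $3\eta\delta T_k/4$ of $\delta T_k$. Its ideal weight is therefore within $8\eta T_{k+1}$ of $8T_{k+1}$. The other markers are never highest. The hold actions and the sweep actions of gain one have total ideal weight at most $10T_k$. By Lemma 5 iv) the remaining actions have at most $T_k$. Since $11T_k\le\eta T_{k+1}$, Lemma 3 applies with $T'=T_{k+1}$.

It remains to verify (10) for $j=k$. In any stage the holder's sweep actions acquire weight $O(1)$, so by (14) the last component of the mover's $\xi$ changes by $O(1)$. The last component of $\xi^{k+1}=-\xi^{k-1}$ therefore equals $-y_{k-1}+O(1)$ at the start of stage $k$. By (14), Lemma 2 and Lemma 5 ii), it increases during the stage by $S(y_k)+O(1)$. Thus
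$$y_{k+1}=-y_{k-1}+S(y_k)+O(1).$$
The implied constant comes only from Lemma 2 and the error in (17), and we take it as $E$. This completes the induction.

*Parts A and C.* In stage $k$, consider the point where the neighbours of the current state's marker cross. By (7), (16), (17) and Lemma 5 iii), this marker there leads by at least a fixed positive multiple of $T_k$. The other markers $(k,m(\omega))$ trail by such a multiple throughout, as do the actions $(k+2,m)$ with $m\geq 1$. The holder's markers trail by at least $\sqrt{T_k}$. Some $s_n$ lies within one of the crossing point, so A follows from Lemma 2, (5) and the choice of $T_0$. If the machine never halts, Lemma 3 applies in every stage, which gives C.

*Part B.* Suppose that the machine halts after $k-1$ steps. The scores are then ready to exit in stage $k$, at scale $T=T_k$. Consider the ideal path with $H=(k-1,0)$. The mover's lines are given by (7), except that the line for $*$ is now $3+\sigma/40$. So $*$ overtakes $(k+2,0)$ at some $\sigma_0\in[0.9,1]$, and is highest on $[\sigma_0,2]$.

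Until $\sigma_0$ the lead of $H$ increases. At $\sigma_0$ the ideal weight of $(k+2,0)$ lies in $[0.8T,T]$. Hence $H$ is ahead of the holder's $*$ by between $0.7T$ and $T$, and ahead of her other actions by at least $T/3$. Each unit of weight on the mover's $*$ now reduces the first gap by between $1/41$ and $1/39$, and the other gaps by at most $2\eta$. As the gain of $*$ exceeds 41, the first gap closes at some $\sigma_1\le2$, while the others are still at least $T/4$.

Midway between $\sigma_0$ and $\sigma_1$, both $H$ and the mover's $*$ lead by at least a fixed positive multiple of $T$. Apply Lemma 2 up to this point. Then exchange roles, with the former mover holding at $*$. Since $\ell(H,*)=1/\ell(*,H)$, the new ideal path continues the old one, up to $O(1)$, until $*$ overtakes $H$. From then on $*$ is highest for both players, and both leads grow linearly because $(*,*)$ is strict. So Lemma 2 applies with $t=\infty$, and (5) gives $x_n(*)\to1$ for both players. ∎

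## 4 An Application

Theorem 1 concerns play after a particular history, which may be very unlikely. We now draw a conclusion that holds from every rational starting point. Given a strict equilibrium $(*,*)$, let $P^*(q)$ be the probability of converging to it from initial propensities $q$. Recall that a real number is *computable* if some algorithm approximates it to any requested accuracy.

**Theorem 2** *There is a rescaled zero sum game with positive integer payoffs and a unique Nash equilibrium, which is strict, such that $P^*(q)$ is uncomputable for every positive rational vector $q$. Indeed, each of these numbers is Turing equivalent to the halting problem. Moreover, no algorithm taking $q$ as input approximates $P^*(q)$ to within any fixed error smaller than $1/2$.*

The argument follows that for the halting probability of Chaitin (1975). We first show that $P^*$ can always be approximated from below.

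**Lemma 6** *In any two player game with positive rational payoffs and a strict equilibrium $(*,*)$, there is an algorithm which, given positive rational $q$, lists rational numbers whose supremum is $P^*(q)$.*

**Proof:** By strictness there is a rational $\gamma>0$ such that $*$ earns at least $\gamma$ more than any other action whenever the opponent has $x(*)\ge1-\gamma$. Call a vector of propensities *$j$-safe* if all its entries are at least $jC_0$, and $\sum_{e\ne*}q(e)\le\gamma q(*)/8$ for both players. From such a vector, (4) and induction on $n$ give
$$\frac{q_n(e)}{q_n(*)}\le8\,\frac{q_0(e)}{q_0(*)}\exp\Big(-\gamma\sum_{l<n}\frac1{Q^i_l}\Big)$$
for each action $e\ne*$ of either player $i$. So play converges to $(*,*)$ with probability at least $1-1/j$.

As Hopkins and Posch (2005) observe, $x_n(e)\ge q_0(e)/(Q^i_0+nM_1)$, and so every propensity tends to infinity almost surely, by the conditional Borel-Cantelli lemma. Almost every path converging to $(*,*)$ therefore visits a $j$-safe vector. Let $p_{j,n}$ be the probability of such a visit by period $n$. It is rational, and can be found by enumerating histories. We have shown that
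$$(1-1/j)\sup_np_{j,n}\le P^*(q)\le\sup_np_{j,n}.$$
Hence $P^*(q)=\sup_{j,n}(1-1/j)p_{j,n}$. ∎

**Proof of Theorem 2:** There is a two-counter machine such that the halting problem reduces to deciding on which inputs $\nu$ it halts (Minsky, 1967, Chapter 14). Take the game that Theorem 1 associates with it. The last assertion is immediate from parts B and C of that theorem.

Fix $q$, and suppose that arbitrarily accurate approximations to $P^*(q)$ are available. Given $\nu$, compute the history $\chi$ of Theorem 1 with $\varepsilon=1/8$. By the Markov property,
$$P^*(q)=\sum_{\chi'}\Pr(\chi')\,P^*(q_{\chi'}),$$
where $\chi'$ ranges over the finitely many histories of the same length as $\chi$, and $q_{\chi'}$ denotes the propensities after $\chi'$. Use Lemma 6 to approximate every term from below, until the total is within $\Pr(\chi)/4$ of $P^*(q)$. At that point $P^*(q_\chi)$ is known to within $1/4$. It is at least $7/8$ if the machine halts on $\nu$, and at most $1/8$ otherwise. So $P^*(q)$ decides the halting problem.

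Conversely, the supremum of a bounded computable list of rationals can be computed with an oracle for the halting problem. ∎

Lemma 6 also marks the difference between the two classes of games with which we began. Suppose that payoffs and initial propensities are rational and that play converges almost surely to some strict equilibrium, as Hopkins and Posch (2005) prove for generic rescaled partnership games. The probabilities of the finitely many equilibria can each be approximated from below, and they sum to one. So all of them are computable. Likewise, if the side payments in the game of Theorem 2 are replaced by a large constant, then $P^*(q)=1$ by Beggs (2005). Payments with no strategic content are all that separate this answer from an uncomputable one.

Two limits of the construction should be noted. It relies on exact cancellations in Lemmas 4 and 5, so we do not claim that Theorem 2 survives perturbation of the payoffs, although Proposition 1 does. It is also very slow: the number of periods needed for $k$ steps is doubly exponential in $k$. Finally, we have not shown that the qualitative question, whether play in a given game converges with probability one, is undecidable. That would require control of the process away from the boundary cycles used here.

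## References

Andrade, G.P., R. Frongillo, and G. Piliouras (2023). "No-Regret Learning in Games is Turing Complete," *Proc. 24th ACM Conference on Economics and Computation*.

Asarin, E., O. Maler, and A. Pnueli (1995). "Reachability Analysis of Dynamical Systems Having Piecewise-Constant Derivatives," *Theoret. Comput. Sci.*, **138**, 35-65.

Beggs, A.W. (2005). "On the Convergence of Reinforcement Learning," *J. Econom. Theory*, **122**, 1-36.

Bennett, C.H. (1973). "Logical Reversibility of Computation," *IBM J. Res. Develop.*, **17**, 525-532.

Biggar, O., and C. Papadimitriou (2026). "Computing Stable Limit Cycles of Learning in Games," arXiv:2602.11315.

Chaitin, G.J. (1975). "A Theory of Program Size Formally Identical to Information Theory," *J. ACM*, **22**, 329-340.

Erev, I., and A.E. Roth (1998). "Predicting How People Play Games: Reinforcement Learning in Experimental Games with Unique, Mixed Strategy Equilibria," *Amer. Econom. Rev.*, **88**, 848-881.

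Gaunersdorfer, A., and J. Hofbauer (1995). "Fictitious Play, Shapley Polygons, and the Replicator Equation," *Games Econom. Behav.*, **11**, 279-303.

Hofbauer, J., and E. Hopkins (2005). "Learning in Perturbed Asymmetric Games," *Games Econom. Behav.*, **52**, 133-152.

Hofbauer, J., S. Sorin, and Y. Viossat (2009). "Time Average Replicator and Best-Reply Dynamics," *Math. Oper. Res.*, **34**, 263-269.

Hopkins, E., and M. Posch (2005). "Attainability of Boundary Points under Reinforcement Learning," *Games Econom. Behav.*, **53**, 110-125.

Laslier, J.-F., R. Topol, and B. Walliser (2001). "A Behavioral Learning Process in Games," *Games Econom. Behav.*, **37**, 340-366.

Minsky, M.L. (1967). *Computation: Finite and Infinite Machines*. Englewood Cliffs, NJ: Prentice-Hall.

Moore, C. (1990). "Unpredictability and Undecidability in Dynamical Systems," *Phys. Rev. Lett.*, **64**, 2354-2357.

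Robinson, J. (1951). "An Iterative Method of Solving a Game," *Ann. Math.*, **54**, 296-301.

Siegelmann, H.T., and E.D. Sontag (1995). "On the Computational Power of Neural Nets," *J. Comput. System Sci.*, **50**, 132-150.

Soloveichik, D., M. Cook, E. Winfree, and J. Bruck (2008). "Computation with Finite Stochastic Chemical Reaction Networks," *Natural Computing*, **7**, 615-633.

Toffoli, T., and N. Margolus (1987). *Cellular Automata Machines*. Cambridge, MA: MIT Press.

Viossat, Y. (2007). "The Replicator Dynamics Does Not Lead to Correlated Equilibria," *Games Econom. Behav.*, **59**, 397-407.
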